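\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\DiD}{\operatorname{DiD}}

\begin{document}

\title{\bf Difference-in-Differences with Sample Selection:\\
A Short Proof of the Sharp Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rathnayake, Negi, Bartalotti and Zhao derive sharp bounds on the average
treatment effect on the treated for always-observed units in a
difference-in-differences design with endogenous sample selection. This paper
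gives a short, self-contained proof of their result, with and without monotone
selection. One inequality establishes the bounds for all admissible shares of
always-observed units at once. Sharpness follows by keeping each unit's record
and writing down its two missing counterfactuals. No mixture lemma,
optimization over shares, or coupling of distributions is needed. The proof
also covers outcomes with atoms, and shows that the bounds remain sharp when
the treatment effect is assumed constant.
\end{abstract}

\section{Introduction}

Outcomes in panel studies often go missing for reasons related to the outcomes
themselves. A wage is recorded only for someone who works, and a performance
score only for an employee who has not quit. A difference-in-differences (DiD)
analysis of the complete cases then compares two differently selected groups.
\citet{rnbz}, hereafter RNBZ, show what can still be learned. Their main result,
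Theorem~1, gives sharp bounds on the average treatment effect on the treated
(ATT) among units that would be observed with or without treatment. Their
Theorem~2 is the counterpart under monotone selection.

The contribution of this paper is a simpler proof of both theorems. The target
is the DiD contrast of the always-observed units, who form a subset of the
complete cases of at least a known size. One inequality bounds the contrast of
every such subset. For sharpness without monotonicity, take a subset $B$ of
exactly that size whose contrast is a desired value $\delta$. Keep all the data,
including the post-treatment selection indicator $S_1$, and set
\[
\text{counterfactual selection}=1-S_1+\one_B,
\qquad
\text{individual treatment effect}=\delta .
\]
The first rule makes $B$ the always-observed group, and one addition verifies
the assumption on selection. The second makes the target equal to the contrast
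of $B$, which is exactly what parallel trends requires.

By comparison, the proof in Appendices F.3--F.4 of RNBZ writes each arm as a
mixture of latent groups, bounds the mixing share, and passes to the least
favorable share. It invokes Lemma~1 of \citet{lee} for the extremal means,
constructs tail and residual distribution functions, interpolates between them,
and joins the results by copulas. Here the cited lemma and the comparison
across shares become one displayed line, and the two rules above replace the
distribution functions and copulas. The rules also reproduce the outcome levels
and the incomplete records, and they allow a direct check of the maintained
assumptions. The original construction leaves these points implicit.

The bounds belong to the literature on principal stratification \citep{fr}.
Trimming bounds for a component of a mixture are due to \citet{hm}. They were
developed for randomized experiments by \citet{zr} and \citet{lee}.
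\citet{imai} proved sharpness without monotonicity through a reduction to the
Horowitz--Manski problem; see also \citet{hubermellace}. Alongside RNBZ,
\citet{shin} and \citet{viviens} obtained trimming bounds for panel designs.

The closest recent treatment of sharpness is \citet[Section~2.2]{skk}, who
study unconfounded treatment with covariates. They regard the always-observed
as a subset of the selected units, optimize over membership weights at a fixed
share, and then optimize over the share. They express the inner problem through
the positive-part formula of \citet{ru}, which \citet{semenova} had applied to
Lee bounds. I use the same subset viewpoint, and my inequality is the elementary
half of that formula. Their two stages are needed to aggregate over covariates.
For the theorem of RNBZ, neither optimization has to be set up. A compatible
population is needed only at the smallest share, where counterfactual selection
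is determined by $B$ and the data.

The other ingredients are also familiar. Completing counterfactuals while
holding records fixed goes back to \citet{manski}, and \citet{fenaroli} does so
for DiD without selection. Randomizing between two extreme cases is standard
\citep[e.g.,][Theorem~3.1]{honavar}, as is imputing outcomes from a constant
effect \citep{rosenbaum}. What I add is their combination into the explicit
construction above. None of the cited results is used without proof.

Section~\ref{sec:model} sets out the model, Section~\ref{sec:id} states the
results, and Section~\ref{sec:conclusion} concludes.
Appendix~\ref{app:proofs} contains the proofs. Appendix~\ref{app:extra} treats
the case in which the formulas of RNBZ are undefined.

\section{Model Framework}\label{sec:model}

The model and the numbering of the assumptions follow RNBZ. There are two
periods, $t=0,1$, and $D\in\{0,1\}$ indicates treatment in period~1. Under
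treatment state $j\in\{0,1\}$, a unit has an integrable latent outcome
$Y_t^*(j)$ and a selection indicator $S_t(j)\in\{0,1\}$. Write $S_t=S_t(D)$,
$Y_t^*=Y_t^*(D)$ and $Y_t=S_tY_t^*$. The unit's record is
$(D,S_0,S_1,Y_0,Y_1)$, and $\Delta Y=Y_1-Y_0$.

\begin{assumption}[No anticipation]\label{a:na}
$S_0(0)=S_0(1)$ and $Y_0^*(0)=Y_0^*(1)$.
\end{assumption}

The complete cases and the always-observed group are the events
\[
C=\{S_0=S_1=1\},\qquad OOO=\{S_0=S_1(0)=S_1(1)=1\}\subseteq C .
\]
Throughout, $\PP[D=d,OOO]>0$ for $d=0,1$, so the conditional means below are
defined. The target is
\[
\tau_{OOO}=\E[Y_1^*(1)-Y_1^*(0)\mid D=1,OOO].
\]
Let $\PP_d$ and $\E_d$ denote probability and expectation given
$\{D=d,S_0=1\}$. The retention rate in arm $d$ is
$s_d=\PP_d[S_1=1]=\E_d[S_1(d)]$.

\begin{assumption}[Parallel trends for $OOO$]\label{a:pt}
$\E[Y_1^*(0)-Y_0^*(0)\mid D=d,OOO]$ does not depend on $d$.
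\end{assumption}

\begin{assumption}[Positive monotonicity]\label{a:mono}
$S_1(1)\ge S_1(0)$ almost surely.
\end{assumption}

\begin{assumption}[Ignorability in selection]\label{a:is}
\textup{(a)} $\E_1[S_1(0)]=\E_0[S_1(0)]$.
\textup{(b)} $\E_0[S_1(1)]=\E_1[S_1(1)]$.
\end{assumption}

\begin{assumption}[Random sampling]\label{a:rs}
The records are i.i.d.\ draws from the population.
\end{assumption}

Assumption~\ref{a:rs} only allows the law of the record to be treated as known.
A \emph{population} is a joint law of $D$ and the potential variables. The
\emph{identified set} consists of the values of $\tau_{OOO}$ in all populations
that satisfy the maintained assumptions and generate the same law of the record.
Showing that it equals an interval proves that the endpoints are valid bounds
and that every point of the interval is attained.

\section{Identification of ATT for OOO}\label{sec:id}

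For an event $A\subseteq C$ with positive probability in both arms, define its
contrast
\[
\DiD(A)=\E_1[\Delta Y\mid A]-\E_0[\Delta Y\mid A].
\]
The usual DiD argument is an equivalence. Validity uses one direction and
sharpness the other.

\begin{lemma}\label{lem:pt}
Under Assumption~\ref{a:na}, Assumption~\ref{a:pt} holds if and only if
$\tau_{OOO}=\DiD(OOO)$.
\end{lemma}

The proof is in Appendix~\ref{pf:pt}. To define the bounds, fix
$0<v\le\min\{s_0,s_1\}$ and put $p_d=v/s_d$. Let $C_d=C\cap\{D=d\}$, and let
$F_d$ be the distribution function of $\Delta Y$ given $C_d$. Let $L_d$ and
$H_d$ be the lowest and highest fractions $p_d$ of $C_d$, ranked by $\Delta Y$.
If $p_d=1$, both are all of $C_d$. If $p_d<1$ and $F_d$ is continuous, they are
\begin{equation}\label{eq:tails}
L_d=C_d\cap\{\Delta Y\le F_d^{-1}(p_d)\},\qquad
H_d=C_d\cap\{\Delta Y> F_d^{-1}(1-p_d)\}.
\end{equation}
For general $F_d$, use the same cutoffs and admit units tied at a cutoff by an
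independent lottery, so that $\PP[L_d\mid C_d]=\PP[H_d\mid C_d]=p_d$. Set
\begin{align*}
LB(v)&=\E[\Delta Y\mid L_1]-\E[\Delta Y\mid H_0]=\DiD(L_1\cup H_0),\\
UB(v)&=\E[\Delta Y\mid H_1]-\E[\Delta Y\mid L_0]=\DiD(H_1\cup L_0).
\end{align*}
These depend only on $v$ and the law of the record. In the continuous case
considered by RNBZ, they are exactly their differences of trimmed means.

\begin{lemma}\label{lem:trim}
Let $0<v\le\min\{s_0,s_1\}$.
\begin{enumerate}
\item[(a)] If $A\subseteq C$ and $\PP_d[A]\ge v$ for $d=0,1$, then
$LB(v)\le\DiD(A)\le UB(v)$.
\item[(b)] For each $\delta\in[LB(v),UB(v)]$ there is an event $B\subseteq C$,
defined with the help of an independent coin, such that $\PP_0[B]=\PP_1[B]=v$
and $\DiD(B)=\delta$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{pf:trim}. The assumptions on selection now
determine which $v$ applies.

\subsection{Identification without Monotonicity}

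\begin{theorem}[RNBZ, Theorem 1]\label{thm:main}
Under Assumptions~\ref{a:na}, \ref{a:pt}, \ref{a:is}(a), \ref{a:is}(b) and
\ref{a:rs}, suppose that $v=s_0+s_1-1>0$. Then the identified set for
$\tau_{OOO}$ is $[LB(v),UB(v)]$, with retained fractions
\[
p_1=\frac{s_0+s_1-1}{s_1},\qquad p_0=\frac{s_0+s_1-1}{s_0}.
\]
\end{theorem}

The proof is in Appendix~\ref{pf:main}. The idea behind the construction is that
two events of probabilities $s_0$ and $s_1$ overlap in mass $s_0+s_1-1$ only if
together they cover everyone. A unit observed at baseline that is not
always-observed must then be selected under exactly one treatment state. Its
counterfactual selection is therefore $1-S_1$.

The condition $v>0$ is needed for the trimmed means to be defined, as RNBZ
note. Appendix~\ref{app:extra} gives the identified set when it fails.

\subsection{Identification with Monotonicity}

\begin{theorem}[RNBZ, Theorem 2]\label{thm:mono}
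Under Assumptions~\ref{a:na}, \ref{a:pt}, \ref{a:mono}, \ref{a:is}(a) and
\ref{a:rs}, the retention rates satisfy $0<s_0\le s_1$, and the identified set
for $\tau_{OOO}$ is $[LB(s_0),UB(s_0)]$. The retained fractions are
$p_1=s_0/s_1$ and $p_0=1$.
\end{theorem}

The proof is in Appendix~\ref{pf:mono}.

\begin{remark}
The populations constructed in both proofs have a constant treatment effect.
Assuming homogeneous effects therefore narrows neither interval.
\end{remark}

\begin{remark}
Strengthening Assumption~\ref{a:is} to $(S_1(0),S_1(1))\perp D\mid S_0$ does not
narrow them either, because both constructions preserve this property. Neither
changes selection on $\{S_0=0\}$. On $\{S_0=1\}$, the first gives the values
$(1,1),(1,0),(0,1)$ of $(S_1(0),S_1(1))$ the probabilities $v,\,1-s_1,\,1-s_0$
in both arms. The second preserves the two marginals in each arm, and these
determine the joint law under monotonicity.
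\end{remark}

\section{Conclusion}\label{sec:conclusion}

The sharp bounds of RNBZ are the range of the DiD contrast over sufficiently
large subsets of the complete cases. They are valid because the always-observed
group is such a subset. They are sharp because any subset of the minimal size
can be made the always-observed group without changing a single record. The
results of RNBZ on other latent groups, covariates and inference are separate
and have not been treated here.

\begin{thebibliography}{99}

\bibitem[Fenaroli(2026)]{fenaroli}
Fenaroli, G. (2026): ``A Joint Analysis of Sensitivity to Anticipation and
Parallel Trends Violations,'' arXiv:2603.00868.

\bibitem[Frangakis and Rubin(2002)]{fr}
Frangakis, C. E. and D. B. Rubin (2002): ``Principal Stratification in Causal
Inference,'' \emph{Biometrics}, 58, 21--29.

\bibitem[Honavar et~al.(2026)]{honavar}
Honavar, V. G., N. Zhang, and Z. Liu (2026): ``Bounding Causal Effects Under
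Minimal Assumptions: A Tutorial,'' arXiv:2612.23766.

\bibitem[Horowitz and Manski(1995)]{hm}
Horowitz, J. L. and C. F. Manski (1995): ``Identification and Robustness with
Contaminated and Corrupted Data,'' \emph{Econometrica}, 63, 281--302.

\bibitem[Huber and Mellace(2015)]{hubermellace}
Huber, M. and G. Mellace (2015): ``Sharp Bounds on Causal Effects under Sample
Selection,'' \emph{Oxford Bulletin of Economics and Statistics}, 77, 129--151.

\bibitem[Imai(2008)]{imai}
Imai, K. (2008): ``Sharp Bounds on the Causal Effects in Randomized Experiments
with `Truncation-by-Death','' \emph{Statistics \& Probability Letters}, 78,
144--149.

\bibitem[Lee(2009)]{lee}
Lee, D. S. (2009): ``Training, Wages, and Sample Selection: Estimating Sharp
Bounds on Treatment Effects,'' \emph{Review of Economic Studies}, 76,
1071--1102.

\bibitem[Manski(1990)]{manski}
Manski, C. F. (1990): ``Nonparametric Bounds on Treatment Effects,''
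\emph{American Economic Review}, 80(2), 319--323.

\bibitem[Rathnayake et~al.(2024)]{rnbz}
Rathnayake, G., A. Negi, O. Bartalotti, and X. Zhao (2024):
``Difference-in-Differences with Sample Selection,'' arXiv:2411.09221.
Numbering refers to the version of February 2026.

\bibitem[Rockafellar and Uryasev(2000)]{ru}
Rockafellar, R. T. and S. Uryasev (2000): ``Optimization of Conditional
Value-at-Risk,'' \emph{Journal of Risk}, 2(3), 21--41.

\bibitem[Rosenbaum(2002)]{rosenbaum}
Rosenbaum, P. R. (2002): \emph{Observational Studies}, 2nd ed., Springer.

\bibitem[Semenova(2023)]{semenova}
Semenova, V. (2023): ``Debiased Machine Learning of Aggregated Intersection
Bounds and Other Causal Parameters,'' arXiv:2303.00982.

\bibitem[Semenova et~al.(2026)]{skk}
Semenova, V., G. Khandamiryan, and Y. Korobka (2026): ``Efficient Estimation of
Sharp Bounds in a Class of Potential Outcomes Models,'' arXiv:2612.38350.

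\bibitem[Shin(2024)]{shin}
Shin, S. (2024): ``Difference-in-differences Design with Outcomes Missing Not at
Random,'' arXiv:2411.18772.

\bibitem[Viviens(2025)]{viviens}
Viviens, J. (2025): ``Estimating the Intensive Margin Effect in Panel Data
Settings,'' arXiv:2502.08614.

\bibitem[Zhang and Rubin(2003)]{zr}
Zhang, J. L. and D. B. Rubin (2003): ``Estimation of Causal Effects via
Principal Stratification When Some Outcomes Are Truncated by `Death',''
\emph{Journal of Educational and Behavioral Statistics}, 28, 353--368.

\end{thebibliography}

\appendix
\numberwithin{equation}{section}
\numberwithin{proposition}{section}

\section{Proofs of Results}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:pt}}\label{pf:pt}

\begin{proof}
On $OOO$, Assumption~\ref{a:na} gives $\Delta Y=Y_1^*(D)-Y_0^*(0)$. Hence
\[
\DiD(OOO)-\tau_{OOO}
=\E_1[Y_1^*(0)-Y_0^*(0)\mid OOO]-\E_0[Y_1^*(0)-Y_0^*(0)\mid OOO].
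\]
Assumption~\ref{a:pt} says that the right side is zero.
\end{proof}

\subsection{Proof of Lemma \ref{lem:trim}}\label{pf:trim}

\begin{proof}
(a) Fix $d$ and condition on $C_d$ throughout, so that
$\PP[A]\ge p_d=\PP[H_d]$. It suffices to show that
$\E[\Delta Y\mid L_d]\le\E[\Delta Y\mid A]\le\E[\Delta Y\mid H_d]$.
If $p_d=1$, the three events coincide almost surely. Otherwise the cutoff $q$ of
$H_d$ is finite, with $\Delta Y\ge q$ on $H_d$ and $\Delta Y\le q$ off it.
Writing $x^+=\max\{x,0\}$,
\begin{equation}\label{eq:hinge}
\E[\Delta Y-q\mid A]
\le\frac{\E[(\Delta Y-q)^+]}{\PP[A]}
\le\frac{\E[(\Delta Y-q)^+]}{\PP[H_d]}
=\E[\Delta Y-q\mid H_d].
\end{equation}
The same argument for $-\Delta Y$ and $L_d$ gives the other inequality.

(b) Write $\delta=\lambda\,UB(v)+(1-\lambda)\,LB(v)$ with $\lambda\in[0,1]$.
Toss a coin, independent of everything else, with probability $\lambda$ of
heads. Let $B$ be $H_1\cup L_0$ on heads and $L_1\cup H_0$ on tails. Both events
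have $\PP_d$-probability $v$, so $B$ does too. Since the denominator is the same
for all three, $\E_d[\Delta Y\mid B]=\E_d[\Delta Y\one_B]/v$ is the
$\lambda$-weighted average of their conditional means. Thus $\DiD(B)=\delta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}

\begin{proof}[Proof of validity]
Since $s_0,s_1\le1$, the number $v$ is at most $\min\{s_0,s_1\}$. By
Assumption~\ref{a:is},
\[
\PP_d[OOO]=\E_d[S_1(0)S_1(1)]\ge\E_d[S_1(0)+S_1(1)-1]=v .
\]
Lemmas~\ref{lem:pt} and \ref{lem:trim}(a) give
$\tau_{OOO}=\DiD(OOO)\in[LB(v),UB(v)]$.
\end{proof}

\begin{proof}[Proof of sharpness]
Fix $\delta\in[LB(v),UB(v)]$ and take $B$ from Lemma~\ref{lem:trim}(b). Starting
from the true population, replace the period-1 counterfactuals by
\begin{align}
\widetilde S_1(1-D)&=1-S_1+\one_B\qquad\text{on }\{S_0=1\},\label{eq:S}\\
\widetilde Y_1^*(j)&=Y_1^*+(j-D)\,\delta\qquad\text{for }j=0,1,\label{eq:Y}
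\end{align}
and keep everything else. The right side of \eqref{eq:S} is binary because
$S_1=1$ on $B$. No record changes, since $\widetilde S_1(D)=S_1$ and
$\widetilde Y_1^*(D)=Y_1^*$. Assumption~\ref{a:na} concerns period~0 and still
holds. Within each arm, \eqref{eq:Y} only translates an original latent outcome,
so it preserves integrability, and also continuity if that is imposed.

Assumption~\ref{a:is} holds because, for $d=0,1$,
\[
\E_d[\widetilde S_1(1-d)]=1-s_d+v=s_{1-d}.
\]
A unit is now always-observed exactly when it lies in $C$ and \eqref{eq:S}
equals one, that is, when it lies in $B$. By \eqref{eq:Y}, every unit has
treatment effect $\delta$. The new target is therefore
$\widetilde\tau_{OOO}=\delta=\DiD(B)$, and Lemma~\ref{lem:pt} gives
Assumption~\ref{a:pt}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:mono}}\label{pf:mono}

\begin{proof}[Proof of validity]
Assumptions~\ref{a:mono} and \ref{a:is}(a) give $\PP_d[OOO]=\E_d[S_1(0)]=s_0$
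for $d=0,1$. This is positive, and it is at most $s_1$ because $OOO\subseteq C$.
Apply Lemmas~\ref{lem:pt} and \ref{lem:trim}(a) with $v=s_0$.
\end{proof}

\begin{proof}[Proof of sharpness]
Fix $\delta\in[LB(s_0),UB(s_0)]$ and take $B$ from Lemma~\ref{lem:trim}(b). Use
\eqref{eq:Y} again. In place of \eqref{eq:S}, set $\widetilde S_1(0)=\one_B$ on
$\{D=1,S_0=1\}$ and keep all other selection indicators. The records and
period~0 are unchanged. Assumption~\ref{a:mono} holds because $\one_B\le S_1$,
and Assumption~\ref{a:is}(a) because $\PP_1[B]=s_0$.

The always-observed group agrees with $B$ in the treated arm by construction. In
the control arm both equal $C_0$ almost surely, by monotonicity and $p_0=1$. So
$\widetilde\tau_{OOO}=\delta=\DiD(B)$, and Lemma~\ref{lem:pt} gives
Assumption~\ref{a:pt}.
\end{proof}

\section{Additional Material}\label{app:extra}

When $s_0+s_1\le1$, the data allow the always-observed group to be arbitrarily
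small. One further coin covers this case. Nothing above depends on it.

\begin{proposition}
Under Assumptions~\ref{a:na}, \ref{a:pt}, \ref{a:is}(a), \ref{a:is}(b) and
\ref{a:rs}, suppose that $s_0+s_1\le1$. Then the identified set for $\tau_{OOO}$
is the union of the intervals $[LB(v),UB(v)]$ over $0<v\le\min\{s_0,s_1\}$.
\end{proposition}

\begin{proof}
In any admissible population, Lemmas~\ref{lem:pt} and \ref{lem:trim}(a) with
$v=\min_d\PP_d[OOO]$ place $\tau_{OOO}$ in the union. Conversely, fix $v$ in the
stated range and $\delta\in[LB(v),UB(v)]$, and take $B$ from
Lemma~\ref{lem:trim}(b). Given $D=d$, let $K$ be an independent Bernoulli
variable with mean $(s_{1-d}-v)/(1-s_d)$. This is a probability because
$0<v\le s_{1-d}\le1-s_d$. Replace the right side of \eqref{eq:S} by
$(1-S_1)K+\one_B$. This variable is binary, equals $\one_B$ on $C$, and has
$\PP_d$-mean $s_{1-d}$. The sharpness proof in Appendix~\ref{pf:main} uses only
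these three properties.
\end{proof}

\end{document}
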